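# Cesaro-Wardrop Equilibration in Networks: A Short Proof for Small Stepsizes, and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borkar and Kumar proposed a distributed two-time-scale routing algorithm and stated that it converges almost surely to the set of Cesaro-Wardrop equilibria. We show that this statement is false in its full generality. It fails with positive probability for one router, three routes, affine delays and routing stepsizes $b_n=1/(n+1)$.

We give a short, self-contained proof of their full conclusion, for the unchanged algorithm, under two further conditions. The first is $\limsup nb_n<1/(2N)$, where $N$ is the time-out. The second, used tacitly in the original argument, is that the accumulated stepsizes of the routers agree asymptotically. Both hold if $nb_n\to0$ and the routers update at comparable rates. As in the original analysis, the ergodicity and continuity assumptions are applied to the network sampled at transmission times.

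**Keywords:** Adaptive routing, Wardrop equilibrium, replicator dynamics, two-time-scale stochastic approximation.

# 1 Introduction

We revisit the routing algorithm of Borkar and Kumar [6], which grew out of a protocol of Gupta and Kumar [9]. Each node estimates its delays from acknowledgments and slowly shifts traffic towards the faster next hops. It adds a small random perturbation to each update and projects the result onto the simplex. The main theorem of [6], Theorem 7.1, asserts a time-averaged form of Wardrop's principle [17]: in the limit, only routes of least average delay are used, and the empirical measures are invariant for the replicator equation. The notion has since been used for sensor networks [14], but we know of no later proof or correction of the theorem.

Our aim was a simpler proof at full strength. That aim cannot be met, because the theorem is false as stated. The proofs of Lemma 7.3 and Theorem 7.1 in [6] pass from an approximation of the routing probabilities to an approximation of their logarithms. This step fails when a probability falls to the level of the perturbation. We prove the following instead.

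**i)** The full conclusion holds if $\limsup nb_n<1/(2N)$, and its invariance part holds without this restriction (Theorem 7.1). For both we use the sampled form (H2) of the Markov assumptions and the clock condition (H3).

**ii)** A stepsize restriction is unavoidable. For $b_n=1/(n+1)$ the conclusion fails in a network satisfying all the assumptions of [6], as well as (H2) and (H3) (Theorem 8.1).

The proof of (i) uses no theorem of stochastic approximation. One summation by parts disposes of the reordering of acknowledgments. One second moment bound, applied after an approximate Poisson equation, replaces Lemmas 5.4, 6.1 and 6.2 and Corollaries 5.1 and 5.2 of [6]. A one-sided inequality for the projection gives the limiting ODE. Finally, we supply the missing step by showing that the projection acts only finitely often, so that logarithms may be taken. We need only second moments of the packet counts, no summability conditions on ratios of stepsizes, and no uniqueness for the ODE.

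Several ideas are borrowed. The use of logarithms for replicator time averages is classical [12]. Our last step is closest to the proofs of Theorems 2.1 and 2.2 of Hofbauer and Imhof [11]; see also [13]. Invariance of limiting empirical measures is due to Benaïm and Schreiber [2], and we use the path space argument of Faure and Roth [7]. The Poisson equation method is that of [3], and the separation of time scales is that of [4]. Lemma 7.2 follows Pemantle's pattern [15] of first leaving a set and then staying away, along a sequence of Pólya peaks [10]. The counterexample combines the rock-paper-scissors cycles of [8] with the known effect of noise on the time spent near a saddle [1], [16].

Sections 2–4 describe the equilibria, the model and the algorithm. Section 5 contains two preliminary estimates. Sections 6 and 7 treat the delay estimates and the flows. Section 8, which is not needed for the convergence proof, gives the counterexample.

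# 2 Cesaro-Wardrop equilibria

A *router* $\alpha$ is a pair consisting of a node and a destination. It chooses among $d=d_\alpha\ge2$ next hops, called *routes*. Pairs with a single next hop make no decisions and are left out. Let $\mathcal P$ be the product, over the finitely many routers, of their probability simplices.

Given continuous mean delays $D^\alpha_j:\mathcal P\to\mathbb R$, the replicator equation is

$$\dot y^\alpha_j=y^\alpha_jG^\alpha_j(y),\qquad G^\alpha_j(y)=\sum_l y^\alpha_lD^\alpha_l(y)-D^\alpha_j(y).\tag{1}$$

We omit $\alpha$ when only one router is in view. A probability measure on $\mathcal P$ is *invariant* if it is the law of $y(0)$ under a shift-invariant probability measure on the solutions $y:[0,\infty)\to\mathcal P$ of (1). When solutions are unique, this is invariance under the flow.

**Definition** ([6]). A pair $(q,\nu)$ is a *Cesaro-Wardrop equilibrium* if $\nu$ is invariant and, for every router,

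$$q_j>0\quad\Longrightarrow\quad\int D_j\,d\nu=\min_l\int D_l\,d\nu.\tag{2}$$

# 3 The network model

The network is a controlled strong Markov process with a compact metric state space, namely the compactified space of [6]. The algorithm acts on it only through routing decisions. Let $Q(\tau)\in\mathcal P$ be the vector of current iterates at real time $\tau$. A router sends a packet along route $j$ with probability $(1-\epsilon)Q_j(\tau-)+\epsilon/d$, where $\epsilon\in(0,1)$ is fixed.

Within time $N$ of sending a packet, the router gets a *report*, which is an acknowledgment or a time-out. The report gives the packet's delay, truncated at $N$. Reports reach a router one at a time, possibly out of order.

A *stream* consists of the packets that one router sends along one route. For packet $n\ge0$ of a given stream, we write:

- $\sigma_n$ for its sending time and $\Delta_n\in[0,N]$ for its truncated delay;
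- $Z_n$ for the network state at $\sigma_n$, and $\mathcal F_n$ for the history of the network and the algorithm up to $\sigma_n$;
- $W_n$ for the number of packets sent by the router in $[\sigma_n-N,\sigma_n+N]$;
- $R_n$ for the number of routing decisions in the network in $(\sigma_n,\sigma_{n+1}+N]$.

We assume the following for each stream.

**(H1)** The times $\sigma_n$ are finite and increase to infinity a.s., and $\sup_nEW_n^2<\infty$.

**(H2)** Suppose that $Q$ is frozen at $q$. Then the law of the trajectory after $\sigma_n$, given $Z_n=z$, is continuous in $(q,z)$. The variables $Z_{n+1}$, $\Delta_n$ and $R_n<\infty$ are a.s. continuous functions of this trajectory. The transition kernel $K_q$ of the chain $(Z_n)$ has a unique invariant law $\pi_q$.

Assumption (H1) follows from (A2) and (A4) of [6]. Assumption (H2) is our precise reading of the Feller hypothesis and (A5)–(A7) there. Those are phrased in continuous time, but Sections 5.3 and 6 of [6] apply them to the compactified process at the times $\sigma_n$.

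For the frozen network put

$$\varphi_q(z)=E[\Delta_n\mid Z_n=z],\qquad D(q)=\int\varphi_q\,d\pi_q.$$

This defines the function $D^\alpha_j$ of the stream. By the continuous mapping theorem, $\varphi_q(z)$, $K_q(z,\cdot)$ and the law of $R_n$ are continuous in $(q,z)$. By compactness, these laws of $R_n$ are tight. As $q'\to q$, every limit of $\pi_{q'}$ is $K_q$-invariant and so equals $\pi_q$. Hence $D$ is continuous.

# 4 The adaptive algorithm

The stepsizes are positive and nonincreasing, with

$$\sum a_n=\sum b_n=\infty,\qquad\sum(a_n^2+b_n^2)<\infty,\qquad b_n/a_n\to0.\tag{3}$$

**Delay estimation.** Let $\tilde\Delta_0,\tilde\Delta_1,\dots$ be the truncated delays of a stream in the order of their reports. Its estimate is updated by

$$X_{n+1}=X_n+a_n(\tilde\Delta_n-X_n),\qquad X_0=0.\tag{4}$$

**Flow adaptation.** A router starts from the uniform distribution $q(0)=u$. At its report number $n\ge0$, let $x(n)\in\mathbb R^d$ be its vector of current estimates. It sets

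$$q(n+1)=\Gamma\big(T_nq(n)+b_n\xi(n)\big),\qquad (T_nz)_j=z_j\Big[1+b_n\Big(\sum_lz_lx_l(n)-x_j(n)\Big)\Big].\tag{5}$$

Here lengths and inner products are Euclidean in the first $d-1$ coordinates, and $\Gamma$ is the nearest point projection onto the simplex. The vector $(\xi_1(n),\dots,\xi_{d-1}(n))$ is uniform on the unit ball, and $\xi_d(n)=-\sum_{j<d}\xi_j(n)$. It is independent of $\mathcal G_n$, the history just before it is drawn. Display (4) of [6] omits the factor $b_n$ in front of $\xi(n)$. We follow Sections 7 and 8 of that paper, which include it.

Put $g_j(n)=\sum_lq_l(n)x_l(n)-x_j(n)$ and $t_n=\sum_{m<n}b_m$. As an argument of $D$ or $G$, the symbol $q(n)$ denotes the $n$-th iterates of all the routers. Let $\bar q$ be the piecewise linear path in $\mathcal P$ with $\bar q(t_n)=q(n)$, and let

$$\nu(t)=\frac1t\int_0^t\delta_{\bar q(s)}\,ds.$$

The components of $q(n)$ are computed at different real times, so we must relate the routers' counters. Let $n_\alpha(\tau)$ be the number of updates made by $\alpha$ up to time $\tau$.

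**(H3)** For all routers $\alpha,\beta$, we have $t_{n_\alpha(\tau)}-t_{n_\beta(\tau)}\to0$ a.s. as $\tau\to\infty$.

This condition is not listed in [6], but a condition of this kind is used there twice. The proof of Lemma 5.3 bounds the motion of all routers by the updates of one, and the proof of Lemma 7.1 evaluates the current delays at $q(n)$.

For one router (H3) is vacuous. It also holds if $nb_n\to0$ and all the ratios $n_\alpha(\tau)/n_\beta(\tau)$ are a.s. eventually bounded, because $\sum_{n\le m<Cn}b_m\le Cnb_n$. Such comparability of the counters is customary for asynchronous algorithms [5].

Below, $c$ and $C$ are positive deterministic constants that may change from line to line. Once $a_n\le1$, recursion (4) multiplies the distance from $X_n$ to $[0,N]$ by at most $1-a_n$. Thus the estimates are uniformly bounded, and $|q(n+1)-q(n)|\le Cb_n$.

# 5 Convergence analysis: Two preliminary estimates

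In Sections 5–7 we assume (H1)–(H3) and (3). Fix a stream. For any square-summable deterministic sequence $(c_n)$, the sum $\sum c_n^2W_n^2$ has finite mean, so

$$c_nW_n\to0\quad\text{a.s.}\tag{6}$$

## 5.1 The order of the reports

**Lemma 5.1.** *The series $\sum a_n(\tilde\Delta_n-\Delta_n)$ converges a.s.*

**Proof:** Let $V_n=\sum_{m\le n}(\tilde\Delta_m-\Delta_m)$. Packets $0,\dots,n$ are all reported by time $\sigma_n+N$. Any other packet among the first $n+1$ reported was therefore sent in $[\sigma_n,\sigma_n+N]$. Hence $|V_n|\le NW_n$. The $n$-th partial sum of the series equals

$$a_nV_n+\sum_{m<n}(a_m-a_{m+1})V_m.$$

The first term tends to zero by (6). The second converges because $\sum(a_m-a_{m+1})EW_m<\infty$. □

## 5.2 The motion of the routing vector

Write $Q_n=Q(\sigma_n)$.

**Lemma 5.2.** *Almost surely, as $n\to\infty$ and uniformly in $n'\ge n$,*

$$\sup_{\sigma_n\le\tau\le\sigma_{n'}+N}|Q(\tau)-Q_n|\le C\sum_{m=n}^{n'-1}b_m+o(1).$$

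**Proof:** By (H3), it suffices to bound the sum of the stepsizes used in this interval by the stream's own router. Let $k_n\ge n$ be the number of packets that the router sends before packet $n$ of the stream. The updates in question have indices in $[k_n-W_n,\,k_{n'}+W_{n'})$. By (6), eventually $W_n\le n/2$, and the sum is then at most

$$W_nb_{\lceil n/2\rceil}+\sum_{m=n}^{n'-1}(k_{m+1}-k_m)b_m+W_{n'}b_{n'}.$$

The outer terms tend to zero by (6). Given $\mathcal F_m$, the gap $k_{m+1}-k_m$ is dominated by a geometric variable of mean $d/\epsilon$. Centering the gaps turns the middle sum into an increment of an $L^2$-bounded martingale. That sum is therefore at most $(d/\epsilon)\sum_{m=n}^{n'-1}b_m+o(1)$. □

In particular,

$$\omega_n:=\sup_{\sigma_n\le\tau\le\sigma_{n+1}+N}|Q(\tau)-Q_n|\to0\quad\text{and}\quad E[\omega_n\mid\mathcal F_n]\to0\quad\text{a.s.}\tag{7}$$

For the second limit, bound $\omega_n$ by $\sup_{m\ge k}\omega_m$, apply martingale convergence, and let $k\to\infty$.

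# 6 The analysis of the delay estimates

Fix $\delta\in(0,1)$ and divide the indices into consecutive blocks $I_r=[n_r,n_{r+1})$ with $\sum_{I_r}a_n\to\delta$. Since $b_n/a_n\to0$, Lemma 5.2 gives

$$\max_{n_r\le n\le n_{r+1}}|Q_n-Q_{n_r}|\to0\quad\text{a.s.}\tag{8}$$

**Lemma 6.1.** *Almost surely, $\sum_{I_r}a_n(\Delta_n-D(Q_n))\to0$.*

**Proof:** If $L\to\infty$ and $q_L\to q$ along a sequence, then for any $z_L$ every limit of $L^{-1}\sum_{l<L}K^l_{q_L}(z_L,\cdot)$ is $K_q$-invariant, and so equals $\pi_q$. By compactness, $L^{-1}\sum_{l<L}K_q^l\varphi_q(z)\to D(q)$ uniformly in $(q,z)$. Given $\eta>0$, we can thus choose $L$ so that the jointly continuous function $h_q=L^{-1}\sum_{l<L}\sum_{i<l}K_q^i\varphi_q$ satisfies

$$|\varphi_q+K_qh_q-h_q-D(q)|\le\eta.\tag{9}$$

Put $U_n=\Delta_n+h_{Q_n}(Z_{n+1})-h_{Q_n}(Z_n)$ and $Y_n=U_n-E[U_n\mid\mathcal F_n]$. Then

$$\Delta_n-D(Q_n)=(\Delta_n-U_n)+Y_n+\big(E[U_n\mid\mathcal F_n]-D(Q_n)\big).$$

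We sum each of the three terms over $I_r$ with weights $a_n$.

In the first term, (8) lets us replace $Q_n$ by $Q_{n_r}$ at a cost of $o(1)$. Summation by parts bounds what remains by a constant times $a_{n_r}$.

For the second term, let $m>n$. On the $\mathcal F_m$-event $\{\sigma_m>\sigma_n+N\}$, the variable $Y_n$ is determined by $\mathcal F_m$. Hence $|EY_nY_m|\le CP(W_n\ge m-n)$, and

$$\sum_rE\Big(\sum_{I_r}a_nY_n\Big)^2\le C\sum_na_n^2(1+EW_n)<\infty.$$

So these block sums tend to zero a.s.

For the third term, start at $\sigma_n$ a copy of the network frozen at $Q_n$. Couple each routing decision maximally with the actual one, and let the two networks agree until a decision differs. For any $R$, the conditional probability that they separate by time $\sigma_{n+1}+N$ is at most

$$\sup_{q,z}P_{q,z}(R_n>R)+CR\,E[\omega_n\mid\mathcal F_n],$$

where $P_{q,z}$ is the frozen law. By tightness and (7), the probability of separation tends to zero. Thus (9) gives $\limsup|E[U_n\mid\mathcal F_n]-D(Q_n)|\le\eta$ a.s. Let $\eta\downarrow0$ along a sequence. □

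**Theorem 6.1.** *Under (H1)–(H3) and (3), almost surely, for every router and route,*

$$x_j(n)-D_j(q(n))\to0,\quad\text{and hence}\quad g_j(n)-G_j(q(n))\to0.$$

**Proof:** Let $e_n=X_n-D(Q_n)$. Over a late block, $X_n$ moves by at most $C\delta$ and $D(Q_n)$ by $o(1)$. Summing (4) over the block and using Lemmas 5.1 and 6.1, we get

$$|e_{n_{r+1}}|\le(1-\delta)|e_{n_r}|+C\delta^2+o(1),$$

with $C$ independent of $\delta$. Therefore $\limsup|e_n|\le C\delta$. Since $\delta$ is arbitrary, $e_n\to0$.

The estimate $X_{n+1}$ is in use only within $[\sigma_n,\sigma_{n+1}+N]$. By (7), the estimate in use at time $\tau$ is thus $D(Q(\tau))+o(1)$. At the router's $n$-th update, (H3) gives $Q(\tau)=q(n)+o(1)$. □

# 7 The analysis of the flow adaptation

**Theorem 7.1.** *Assume (H1)–(H3) and (3). Almost surely, every limit point of $\nu(t)$ is invariant. If moreover*

$$\limsup_{n\to\infty}nb_n<\frac1{2N},\tag{10}$$

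*then $(\bar q(t),\nu(t))$ converges a.s. to the set of Cesaro-Wardrop equilibria.*

The proof rests on two lemmas. We first record a property of the projection. For $j<d$ we have $\Gamma(y)_j=(y_j-\lambda)^+$, where $\lambda\ge0$, and $\lambda=0$ unless $\Gamma(y)_d=0$. It follows that $\Gamma(y)_j\le y_j^+$ for all $j\le d$. Consequently,

$$q_j(n+1)\le q_j(n)+b_n\big(q_j(n)g_j(n)+\xi_j(n)\big)\quad\text{whenever }q_j(n+1)>0.\tag{11}$$

**Lemma 7.1.** *Almost surely, every limit point of $\nu(t)$ is invariant.*

**Proof:** The paths $\bar q(s+\cdot)$ are uniformly Lipschitz, so they form a relatively compact set for locally uniform convergence. Let $y$ be a limit as $s\to\infty$. The martingale $\sum b_n\xi(n)$ converges a.s. Hence (11) and Theorem 6.1 give $\dot y_j\le y_jG_j(y)$ a.e. on $\{y_j>0\}$. Both sides vanish a.e. on $\{y_j=0\}$. Both sides also sum to zero over $j$, so equality holds and $y$ solves (1).

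If $\nu(t)\to\nu^*$ along a sequence, pass to a subsequence along which $t^{-1}\int_0^t\delta_{\bar q(s+\cdot)}\,ds$ converges. The limit is carried by the paths $y$ above, and its time zero marginal is $\nu^*$. It is shift-invariant, since a shift by $h$ changes the average by at most $2h/t$ in total variation. □

**Lemma 7.2.** *Under (10), almost surely, for every router and route, $q_j(n)>0$ for all large $n$ and*

$$\log q_j(n)=\sum_{m<n}b_mg_j(m)+O(1).\tag{12}$$

**Proof:** Fix a router, and let $\mathcal E$ be the event that the assertion holds for all its routes. The estimates approach $[0,N]$ as noted in Section 4. So (10) provides $\kappa\in(0,1/2)$ and a finite stopping time $m_0$ such that $b_m|g_j(m)|\le\kappa/m$ for all $j$ and $m\ge m_0$. Choose $\theta>0$ with $\kappa+\theta<1/2$.

There are arbitrarily large $n$ such that

$$mb_m\le nb_n\,e^{\theta|\log(m/n)|}\quad\text{for all }m\ge1.\tag{13}$$

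Indeed, for each $l$, a maximizer $n$ of $m\mapsto mb_me^{-\theta|\log(m/l)|}$ satisfies (13) by the triangle inequality. If these maximizers were bounded, we would have $lb_l=O(l^{-\theta})$, contrary to $\sum b_l=\infty$.

Take a large such $n$, put $k=\lceil n/2\rceil$ and $\rho=\sqrt n\,b_n$, and work on $\{m_0\le k\}$. Note that $b_n\le b_m\le3b_n$ for $k\le m\le n$, and that $\sum_{m=k}^nb_m\le C$.

*Staying in the interior.* For $m\ge n$ let

$$\Phi_j(m)=\prod_{l=n}^{m-1}(1+b_lg_j(l))\ge c(n/m)^\kappa,\qquad M_j(m)=\sum_{l=n}^{m-1}\frac{b_l\xi_j(l)}{\Phi_j(l+1)}.$$

Given $\mathcal G_n$, the martingale $M_j$ has variance at most $Cb_n^2\sum_{l\ge n}(n/l)^{2-2\theta-2\kappa}\le C\rho^2$. By Doob's inequality there is a constant $B$ such that $\sup_{j,m}|M_j(m)|\le B\rho$ with conditional probability at least $1/2$.

Suppose that this bound holds, together with the event $\mathcal A=\{\min_jq_j(n)\ge2B\rho\}$. By induction the projection never acts again, and

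$$q_j(m)=\Phi_j(m)\big(q_j(n)+M_j(m)\big)>0,\qquad m\ge n.$$

Since $\sum b_l^2<\infty$, taking logarithms gives (12). Thus $P(\mathcal E\mid\mathcal G_n)\ge1/2$ on $\mathcal A$.

*Reaching the interior.* We now condition on $\mathcal G_k$ and tilt the noise towards $u$. For a constant $L$ and $k\le m<n$, define

$$z(k)=q(k),\qquad v_m=\frac L{\sqrt n}\big(u-T_mz(m)\big),\qquad z(m+1)=T_mz(m)+b_mv_m.$$

Here $n$ is large in terms of $L$, and the constants $c,C$ will not depend on $L$. The points $z(m)$ lie in the simplex and satisfy $z_j(m+1)\ge(1-Cb_m)z_j(m)+Lb_n/(d\sqrt n)$. Hence $\min_jz_j(n)\ge cL\rho$.

Let $\tilde P$ have the density

$$\Lambda=\prod_{m=k}^{n-1}\big(1+(d+1)\langle v_m,\xi(m)\rangle\big)>0.$$

The noise has covariance matrix $I/(d+1)$. Therefore $\tilde E[\xi(m)\mid\mathcal G_m]=v_m$ and $E\Lambda^2\le e^{CL^2}$. The map $\Gamma$ is nonexpansive and fixes $z(m+1)$, and $T_m$ is $(1+Cb_m)$-Lipschitz on the simplex. So

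$$\tilde E|q(m+1)-z(m+1)|^2\le(1+Cb_m)\,\tilde E|q(m)-z(m)|^2+b_m^2,$$

which gives $\tilde E|q(n)-z(n)|^2\le C\rho^2$. By Chebyshev's inequality we can fix $L$ so that $\tilde P(\mathcal A)\ge1/2$. By Cauchy–Schwarz, $P(\mathcal A)\ge\tilde P(\mathcal A)^2/E\Lambda^2\ge e^{-CL^2}/4$.

Together the two steps give $P(\mathcal E\mid\mathcal G_k)\ge e^{-CL^2}/8$ on $\{m_0\le k\}$, along a deterministic sequence $k\to\infty$. Lévy's zero-one law says that $P(\mathcal E\mid\mathcal G_k)\to1_{\mathcal E}$ a.s. Hence $P(\mathcal E)=1$. □

**Proof of Theorem 7.1:** The first assertion is Lemma 7.1. Assume (10), and let $(q^*,\nu^*)$ be a limit point of $(\bar q(t),\nu(t))$. It is also a limit along a subsequence of the times $t_n$. By (12) and Theorem 6.1,

$$\frac{\log q_j(n)}{t_n}=\int G_j\,d\nu(t_n)+o(1).$$

The left side is nonpositive, and it tends to zero along the subsequence if $q_j^*>0$. Thus

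$$\int D_j\,d\nu^*\ge\int\sum_ly_lD_l(y)\,\nu^*(dy)$$

for every $j$, with equality if $q^*_j>0$. This is (2). Convergence to the set follows by compactness. □

**Remark:** Condition (10) can be traded for a change in the algorithm. Multiply $\xi(n)$ by $\min_jq_j(n)$, and suppose that $a_0\le1$ and $b_0(N+\sqrt d)<1$ for every router. Then $q_j(n+1)=q_j(n)[1+b_n(g_j(n)+\eta_j(n))]>0$, where the $\eta_j(n)$ are martingale differences bounded by $\sqrt d$. Taking logarithms gives (12) at once, and the rest of the proof is unchanged.

# 8 Failure for the stepsizes $1/(n+1)$

Consider one router with three routes, indexed modulo 3, and one packet in transit at a time. After each delivery the router waits for an independent exponential time of mean one, and then sends the next packet. Acknowledgments are instantaneous. Take

$$N=100,\qquad0<\epsilon\le\tfrac12,\qquad a_n=(n+1)^{-2/3},\qquad b_n=(n+1)^{-1}.$$

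A packet on route $j$ whose predecessor used route $l$ has an exponential delay. Its rate is chosen so that the truncated delay has mean

$$A_{jl}=30+\frac{10}{1-\epsilon}\big(2\cdot1_{\{l=j+1\}}-1_{\{l=j-1\}}\big)\in(0,N).$$

With frozen routing probabilities $p$, this is a finite irreducible Markov chain in continuous time. The delays are holding times, and the idle periods give $W_n$ bounded moments of all orders. Thus (H1)–(H3) hold, as do (A1)–(A7) of [6]. The stepsize conditions of [6] hold with $r=2$ and $s=4$.

In the frozen network, the predecessor of a stream's next packet has law $p$, given the history up to that stream's last report. So $D_j=\sum_lA_{jl}p_l$, and for a constant $c_0$,

$$D_j(q)=c_0+10(2q_{j+1}-q_{j-1}),\qquad G_j(q)=10\big(q_1q_2+q_2q_3+q_3q_1+q_{j-1}-2q_{j+1}\big).$$

**Theorem 8.1.** *In this network, with positive probability, $(\bar q(t),\nu(t))$ does not converge to the set of Cesaro-Wardrop equilibria.*

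We show that (2) would force long stays near the vertex $w=(0,0,1)$, and that the noise cuts these stays short.

**Lemma 8.1.** *With positive probability, $t^{-1}\int_0^t\bar q(s)\,ds$ does not converge to $u$.*

**Proof:** Let $P_k$ be the law conditioned on the following event of positive probability: the first delay is at most 1, $\xi_1(0),\xi_2(0)\le-1/2$, and $\xi_1(n),\xi_2(n)\le0$ for $0<n<k$. On this event $(T_0u)_j\le4/9$, so $q(1)=\dots=q(k)=w$.

We first show that, with $P_k$-probability tending to one as $k\to\infty$,

$$|x_j(n)-D_j(q(n))|\le1/10\quad\text{for all }j\text{ and all }n\ge k.\tag{14}$$

Fix $j$. Let $e_m$ be $X_m-D_j(Q)$ just after the updates caused by the stream's $m$-th report, and let $\mathcal H_m$ be the history at that time. Each later update moves $q$ by $O(1/m)$. The number $\gamma_m$ of packets up to the stream's next one has a uniformly geometric conditional tail. Coupling with the frozen network shows that the next delay has conditional mean $D_j(Q)+O(1/m)$. Hence

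$$e_{m+1}=(1-a_m)e_m+a_m\zeta_m+r_m,$$

where $\zeta_m$ is a bounded martingale difference and $E_k[r_m^2\mid\mathcal H_m]\le C/m^2$. The inequality $(v+r)^2\le(1+a_m)v^2+(1+1/a_m)r^2$ now gives

$$E_k[e_{m+1}^2\mid\mathcal H_m]\le(1-a_m)e_m^2+Cm^{-4/3},$$

with $C$ independent of $k$. So $E_ke_m^2\to0$ uniformly in $k$, and $e_m^2+C'm^{-1/3}$ is a supermartingale for a suitable $C'$. By the maximal inequality and the geometric tails, the probability that $|e_m|\le1/20$ and $\gamma_m\le\sqrt m$ for all $m\ge M$ tends to one as $M\to\infty$, uniformly in $k$. On this event $q$ moves by $O(m^{-1/2})$ between reports $m$ and $m+1$. For fixed $M$, the probability that the stream has at least $M$ reports before update $k$ also tends to one. This proves (14).

Next let $\Pi(q)=q_1q_2q_3$. On the boundary of the simplex, $\sum_jG_j\le-5/2$. Choose $\delta\in(0,1)$ so that $\sum_jG_j\le-2$ on $\{\Pi\le\delta\}$. If $n$ is large, $\Pi(q(n))\le\delta$ and the bound in (14) holds at $n$, then $\sum_jg_j(n)\le-1$. Consequently $\Pi(T_nq(n))\le e^{-b_n}\Pi(q(n))$. An active projection makes $\Pi$ zero, so Taylor's formula gives

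$$E_k[\Pi(q(n+1))^2\mid\mathcal G_n]\le e^{-2b_n}\Pi(q(n))^2+Cb_n^2,\qquad n\ge k.$$

Thus $V_n=\sqrt n\,\Pi(q(n))^2$ starts from $V_k=0$ and has drift at most $Cn^{-3/2}$, until it exceeds $\delta^2$ or the bound in (14) fails. By Markov's inequality, the stopped process exceeds $\delta^2$ with probability $O(k^{-1/2})$. Taking $k$ large, we conclude that with positive probability

$$\min_jq_j(n)\le n^{-1/12}\quad\text{for all large }n.\tag{15}$$

Finally, $\sum n^{1/3}b_n\xi(n)$ converges a.s. Hence sums of $b_l\xi(l)$ over intervals beyond $n$ are uniformly $o(n^{-1/3})$. On the event (15), let $j$ attain the minimum at a large $n$. Sum (11) from $n$, or from the last zero of $q_j$ if that is later. Gronwall's inequality gives

$$q_j(m)\le2n^{-1/12}e^{C(t_m-t_n)},\qquad m\ge n.$$

Since $t_n=\log n+O(1)$, this coordinate is $o(1)$ throughout $[t_n,(1+c)t_n]$ for a small fixed $c>0$. If the time averages converged to $u$, the averages over these intervals would do so too, which is impossible. □

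Put $F_j(t)=\int_0^t(2\bar q_{j+1}-\bar q_{j-1})\,ds$, so that $\int D_j\,d\nu(t)=c_0+10F_j(t)/t$. Define the $\mathcal G_n$-event

$$\mathcal U_n=\big\{\min(F_1(t_n),F_2(t_n))-F_3(t_n)>t_n/4\big\}.$$

**Lemma 8.2.** *On a sample path, suppose that all limit points of $(\bar q(t),\nu(t))$ satisfy (2), and that the time averages of $\bar q$ do not converge to $u$. Then $\mathcal U_n$ occurs infinitely often.*

**Proof:** For a probability vector $y$, the three numbers $2y_{j+1}-y_{j-1}$ are equal only if $y=u$. So there is a sequence $T\to\infty$ along which $F(Tv)/T\to f(v)$ locally uniformly for $v\ge1$, with the $f_j(1)$ not all equal. We may also assume that $\bar q(T\,\cdot)$ has a weak-star limit $y$. Then $\dot f_j=2y_{j+1}-y_{j-1}$ a.e. By (2), $y_j=0$ a.e. on $\{f_j>\min_lf_l\}$.

Call a maximal interval on which $j$ is the sole minimizer a *phase* of $j$. During it, $(\dot f_{j-1},\dot f_j,\dot f_{j+1})=(2,0,-1)$. The phase therefore ends in a tie between $j$ and $j+1$ alone. Near any such tie $y_{j-1}=0$, so $\dot f_{j+1}-\dot f_j=-y_j-2y_{j+1}\le-1$, and a phase of $j+1$ begins at once.

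In a complete phase of length $\ell$, the difference $f_{j-1}-f_j$ grows from $0$ to $2\ell$. The next phase thus has length $2\ell$, and a late phase of length $\ell$ starts at $v=\ell+O(1)$. One third of the way through a late phase of route 3, we have $f_1-f_3=f_2-f_3=2\ell/3$ and $v=4\ell/3+O(1)$. Both differences exceed $v/3$. So $\mathcal U_n$ occurs at the grid times $t_n$ nearest to $Tv$, for all large $T$ in the sequence. □

**Proof of Theorem 8.1:** Let

$$\mathcal A_n=\Big\{\sum_{l=n}^{m-1}b_l\xi_1(l)\ge n^{-1/2}\text{ for all }m\ge2n\Big\}.$$

This event is independent of $\mathcal G_n$. The central limit theorem on $[n,2n)$ and Kolmogorov's inequality beyond $2n$ show that $P(\mathcal A_n)\ge c$ for large $n$. Hence, for large $n\ge k$,

$$P\Big(\bigcup_{m\ge k}(\mathcal U_m\cap\mathcal A_m)\Bigm|\mathcal G_n\Big)\ge c\,1_{\mathcal U_n}.$$

By Lévy's zero-one law, almost surely, if $\mathcal U_n$ occurs infinitely often then so does $\mathcal U_n\cap\mathcal A_n$.

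Discard the null sets where this implication or Theorem 6.1 fails. Take a sample path in the event of Lemma 8.1, and suppose that it converges to the set of equilibria. Condition (2) is closed, so Lemma 8.2 applies. Let $n\to\infty$ through indices for which $\mathcal U_n\cap\mathcal A_n$ occurs.

Since $|\dot F_j-\dot F_3|\le3$, both $F_1$ and $F_2$ exceed $F_3$ by at least $t_n/20$ throughout $[t_n,16t_n/15]$. By (2), $\bar q\to w$ uniformly on these intervals. Near $w$, the projection takes the positive parts of the first two coordinates. Also $G_1(w)=10$. By Theorem 6.1, on these intervals we eventually have

$$q_1(m+1)\ge q_1(m)+9b_mq_1(m)+b_m\xi_1(m).$$

On $\mathcal A_n$ it follows that $q_1(m)\ge n^{-1/2}+9\sum_{l=2n}^{m-1}b_lq_1(l)$ for $m\ge2n$ in the interval. By induction,

$$q_1(m)\ge n^{-1/2}\prod_{l=2n}^{m-1}(1+9b_l)\ge c\,n^{-1/2}(m/n)^9.$$

At the end of the interval $m$ is of order $n^{16/15}$, so $q_1(m)\ge c\,n^{1/10}$. This contradicts $q_1\le1$. □

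# 9 Concluding remarks

Under (H1), (H2) and comparable update rates, the algorithm of Borkar and Kumar has exactly the behavior they described for stepsizes such as $a_n=(n+1)^{-2/3}$ and $b_n=1/((n+2)\log(n+2))$. The perturbation then dies out faster than any routing probability can decay. With $b_n=1/(n+1)$, it can instead revive a route whose average delay is still too high.

We have not shown that the constant in (10) is optimal, or determined how far (H3) can be weakened. The avoidance and uniqueness results in Sections 8 and 9 of [6] are neither used nor reproved here.
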